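# A Short Convergence Proof and a Counterexample to Stationarity for a Bilinear ADMM With Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Sun, Kingry, and Dai solve nonconvex quadratically constrained quadratic programs by an alternating direction method of multipliers with increasing penalties. Their main theorem assumes bounded multipliers and two summability conditions on the penalties, and asserts convergence to a stationary point. This article shows that the theorem cannot be proved at full strength, because its stationarity claim is false in the Karush–Kuhn–Tucker sense, even for a strongly convex problem in one variable. The rest of the theorem is true. Under exactly the original hypotheses, the whole primal sequence converges to a feasible point, and the proof needs only one estimate for one subproblem. Stationarity is then recovered under different hypotheses. If the primal and dual iterates are bounded and the penalties grow slowly in fixed proportions, for example linearly, every accumulation point is stationary.**

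*Index Terms*—**Alternating direction method of multipliers (ADMM), counterexample, increasing penalty, quadratically constrained quadratic programming (QCQP), stationarity.**

## I. Introduction

Many robotic planning problems couple discrete choices with continuous motion. When their data are polynomial, such problems can be written as nonconvex QCQPs. Sun, Kingry, and Dai [1] developed this formulation together with an ADMM whose steps are all explicit. Their main result [1, Theorem IV.4] assumes that the multipliers are bounded and that the three penalty sequences satisfy

$$\rho_i^r>0,\qquad \sum_r\frac{\rho_i^{r+1}}{(\rho_i^r)^2}<\infty,\qquad \sum_r\frac1{\rho_i^r}<\infty,\qquad i=1,2,3. \tag{1.1}$$

Its conclusion is that the primal iterates converge to a stationary point.

This conclusion contains three assertions: the iterates converge, the limit is feasible, and the limit satisfies the Karush–Kuhn–Tucker (KKT) conditions. We give a short proof of the first two. **The third is false, so we do not prove the theorem as printed.** Applied to $\min_{x\in\mathbb R}x^2$ with penalty $8\cdot2^r$, starting point $1$, and zero initial multiplier, the method satisfies every hypothesis and converges to a number no smaller than $1/2$.

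### A. Related Work

The argument in [1] adds up the changes of the augmented Lagrangian over the primal, dual, and penalty updates. It follows Sun *et al.* [2, Theorem 3.2], who treat a matrix problem and also assume bounded objective values. A related statement appears in [3, Theorem 4.5]. Those two results concern other iterations and are not examined here. We know of no later proof or correction of the theorem in [1].

The effect of rapidly increasing penalties is known in other settings. For convex robust principal component analysis, Lin *et al.* [4, Theorems 2 and 3] prove optimality for nondecreasing penalties with nonsummable reciprocals, and show that it may fail for summable ones. Our counterexample exhibits the same phenomenon. Chan *et al.* [5] prove fixed-point convergence of plug-and-play ADMM by summing step lengths, assuming bounded gradients and bounded denoisers; see also [6]. We use that strategy, with a discrete Gronwall argument in place of the gradient bound.

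Slowly increasing penalties are used by Yuan [7] and Pan [8], who obtain complexity bounds for other nonconvex ADMM variants. Our treatment of slow growth borrows instead from the analysis of diminishing step sizes. Averaging over time windows, and excluding oscillation by level crossings and a Sard property, are established techniques there [9]–[11].

### B. Contribution

This article makes three contributions.

1. Under the hypotheses of [1] and no others, the whole primal sequence converges to a feasible point (Theorem IV.3). The proof needs neither a lower bound on the augmented Lagrangian nor any analysis of the second and third subproblems.
2. For every penalty sequence satisfying (1.1), there is a strongly convex instance on which the multipliers are bounded and almost every initial guess gives a nonstationary limit (Theorem V.1).
3. Stationarity is recovered in two ways. One adds a residual condition to the original hypotheses (Corollary IV.4). The other assumes bounded primal and dual iterates and slowly growing proportional penalties (Theorem IV.7).

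Sections II and III describe the problem and the iteration. Section IV contains the positive results, and Section V gives the counterexample.

### C. Preliminaries

Vector norms are Euclidean, and a superscript $r$ is an iteration index. For symmetric matrices, $M\succeq N$ means that $M-N$ is positive semidefinite. Constants implicit in $O(\cdot)$ may depend on the problem and the run, but not on the iteration.

The only nonelementary result used is Sard's theorem [12]: the values that a $C^\infty$ function $\mathbb R^N\to\mathbb R$ takes at the zeros of its gradient form a set of Lebesgue measure zero. It is needed only in Theorem IV.7.

## II. Problem Formulation and Conversion

Given symmetric $n\times n$ matrices $A_0,A_i,B_j$ and finite index sets $\mathcal E,\mathcal I$, consider

$$\min_x\ x^TA_0x\quad\text{s.t.}\quad x^TA_ix=c_i\ (i\in\mathcal E),\quad x^TB_jx\le d_j\ (j\in\mathcal I). \tag{2.2}$$

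Let $y$ be a copy of $x$, let $s$ be a vector of slacks, and write $P=(x,y,s)$. Define $f(P)=x^TA_0y$ and $h=(h_1,h_2,h_3)$, where

$$h_1(P)=(x^TA_iy-c_i)_{i\in\mathcal E},\quad h_2(P)=(x^TB_jy+s_j-d_j)_{j\in\mathcal I},\quad h_3(P)=x-y.$$

The bilinear problem [1, (3.25)] is

$$\min_P\ f(P)\quad\text{s.t.}\quad h(P)=0,\quad s\ge0. \tag{2.3}$$

The block $x$ and the residual $h(P)$ determine the other two blocks:

$$y=x-h_3(P),\qquad s=h_2(P)+(d_j-x^TB_jy)_{j\in\mathcal I}. \tag{2.4}$$

Write $D=(D_1,D_2,D_3)=(\mu,\lambda,\nu)$ for the multipliers and $\ell(P,D)=f(P)+D^Th(P)$ for the Lagrangian. A point $P$ is *stationary* if it is feasible and some $D$ satisfies the KKT conditions

$$\nabla_x\ell(P,D)=0,\qquad\nabla_y\ell(P,D)=0,\qquad\lambda\ge0,\qquad\lambda^Ts=0. \tag{2.5}$$

## III. Algorithm: Framework and Procedures

The augmented Lagrangian at iteration $r$ is

$$\mathcal L^r(P)=\ell(P,D^r)+\sum_{i=1}^3\frac{\rho_i^r}{2}\|h_i(P)\|^2. \tag{3.6}$$

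From an initial guess $(y^0,s^0,D^0)$, Algorithm 1 of [1] computes

$$x^{r+1}=\arg\min_x\ \mathcal L^r(x,y^r,s^r), \tag{3.7a}$$

$$y^{r+1}=\arg\min_y\ \mathcal L^r(x^{r+1},y,s^r), \tag{3.7b}$$

$$s^{r+1}=\arg\min_{s\ge0}\ \mathcal L^r(x^{r+1},y^{r+1},s), \tag{3.7c}$$

$$D_i^{r+1}=D_i^r+\rho_i^rh_i(P^{r+1}),\qquad i=1,2,3. \tag{3.7d}$$

Its penalty rule $\rho_i^{r+1}=\alpha_i\rho_i^r$ satisfies (1.1) when every $\alpha_i>1$. We allow general positive penalties and study the infinite sequence, without a stopping test.

Since $f$ and $h$ are affine in each block, every subproblem is a convex quadratic program. The Hessian is at least $\rho_3^rI$ in (3.7a) and (3.7b), and equals $\rho_2^rI$ in (3.7c). The minimizers are therefore unique, and

$$\nabla_x\mathcal L^r(x^{r+1},y^r,s^r)=0,\qquad\nabla_y\mathcal L^r(x^{r+1},y^{r+1},s^r)=0. \tag{3.8}$$

The update (3.7d) gives

$$\nabla\mathcal L^r(P^{r+1})=\nabla_P\ell(P^{r+1},D^{r+1}). \tag{3.9}$$

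The $s$-block of this vector is $\lambda^{r+1}$, so optimality in (3.7c) gives

$$\lambda^{r+1}\ge0,\qquad(\lambda^{r+1})^Ts^{r+1}=0. \tag{3.10}$$

## IV. Convergence Analysis

### A. Convergence Under the Original Hypotheses

We begin with the assumption made in [1].

**Assumption IV.1:** There is a constant $K$ such that $\|D_i^r\|\le K$ for all $i$ and $r$.

**Lemma IV.2:** Under Assumption IV.1, for any positive penalties and all $r\ge1$,

$$\|h_i(P^r)\|\le 2K/\rho_i^{r-1},\qquad i=1,2,3, \tag{4.11}$$

$$\|x^{r+1}-x^r\|\le\frac{2\|A_0y^r\|}{\rho_3^r}+\sqrt{\frac{e_r}{\rho_3^r}}, \tag{4.12}$$

where

$$e_r=K^2\sum_{i=1}^3\left(\frac{4\rho_i^r}{(\rho_i^{r-1})^2}+\frac4{\rho_i^{r-1}}+\frac1{\rho_i^r}\right).$$

*Proof:* The bound (4.11) is immediate from (3.7d). Completing the squares in (3.6) shows that $x^{r+1}$ minimizes

$$\phi(x)=2x^TA_0y^r+q(x),\qquad q(x)=\sum_{i=1}^3\rho_i^r\left\|h_i(x,y^r,s^r)+\frac{D_i^r}{\rho_i^r}\right\|^2.$$

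Here $q\ge0$, and $q(x^r)\le e_r$ by (4.11). The quadratic $\phi$ has Hessian at least $2\rho_3^rI$. Hence $u=\|x^{r+1}-x^r\|$ satisfies

$$\rho_3^ru^2\le\phi(x^r)-\phi(x^{r+1})\le2\|A_0y^r\|\,u+e_r.$$

For $a,b\ge0$, the inequality $u^2\le au+b$ implies $u\le a+\sqrt b$. This gives (4.12). ■

**Theorem IV.3:** If Assumption IV.1 and (1.1) hold, then the whole sequence $\{P^r\}$ converges to a feasible point of (2.3).

*Proof:* By (1.1), both $e_r$ and $1/\rho_3^r$ are summable, and hence so is their geometric mean. By (4.11), $h(P^r)\to0$, so $\|y^r\|\le\|x^r\|+O(1)$. Thus (4.12) yields

$$\|x^{r+1}-x^r\|\le\delta_r(1+\|x^r\|),\qquad\delta_r\ge0,\qquad\sum_r\delta_r<\infty. \tag{4.13}$$

It follows that

$$1+\|x^r\|\le(1+\|x^1\|)\prod_{k\ge1}(1+\delta_k)<\infty.$$

Substituting this bound in (4.13) gives $\sum_r\|x^{r+1}-x^r\|<\infty$, so $x^r$ converges. By (2.4), $y^r$ and $s^r$ converge too. The limit is feasible because $h(P^r)\to0$ and $s^r\ge0$ for $r\ge1$. ■

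*Remark 1:* For geometric penalties with $\alpha=\min_i\alpha_i>1$, the right sides of (4.11) and (4.12) are $O(\alpha^{-r})$. Under Assumption IV.1, the distance from $P^r$ to its limit is therefore $O(\alpha^{-r})$.

*Remark 2:* The proof in [1] uses boundedness of $f(P^r)$, which is not among its stated assumptions. It then establishes only that successive differences vanish. Theorem IV.3 closes both gaps. Its final step, the assertion of stationarity, cannot be repaired under the same hypotheses. The errors in the KKT equations involve the steps *multiplied by the penalties*, and these products need not vanish.

Such products are the usual dual residuals of ADMM [13, Section 3.3]. Controlling them gives stationarity by the standard argument.

**Corollary IV.4:** Suppose that Assumption IV.1 and (1.1) hold, and let $\bar\rho^r=\max_i\rho_i^r$. If

$$\liminf_{r\to\infty}\ \bar\rho^r\left(\|y^{r+1}-y^r\|+\|s^{r+1}-s^r\|\right)=0, \tag{4.14}$$

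then $\{P^r\}$ converges to a stationary point of (2.3).

*Proof:* By Theorem IV.3, the iterates converge, and one ball contains them and all the points in (3.8). On that ball, $\nabla\mathcal L^r$ has Lipschitz constant $O(\bar\rho^r)$. Comparing (3.8) with (3.9) shows that $\nabla_x\ell$ and $\nabla_y\ell$ at $(P^{r+1},D^{r+1})$ tend to zero along a subsequence realizing (4.14). Pass to a further subsequence on which $D^{r+1}$ converges. Together with (3.10), the limit gives (2.5). ■

### B. Stationarity Under Slowly Increasing Penalties

We next obtain stationarity without assuming that any residual vanishes. This requires replacing (1.1). Neither Theorem IV.3 nor the counterexample depends on this subsection.

**Assumption IV.5:** The sequence $\{P^r\}$ is bounded, and $\rho_i^r=\gamma_i/t_r$ with $\gamma_i,t_r>0$, where

$$t_r\to0,\qquad\sum_rt_r=\infty,\qquad t_{r-1}=O(t_r).$$

The penalty conditions hold for $\rho_i^r=\gamma_i(r+1)^p$ with $0<p\le1$.

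Suppose that Assumptions IV.1 and IV.5 hold. Then $e_r=O(t_r)$, so Lemma IV.2 and (2.4) give

$$h(P^r)=O(t_r),\qquad v^r:=\frac{P^{r+1}-P^r}{t_r}=O(1). \tag{4.15}$$

In particular, every accumulation point is feasible.

Let $J(P)$ be the Jacobian of $h$, and let $\Gamma$ be block diagonal with blocks $\gamma_1I,\gamma_2I,\gamma_3I$. With respect to the blocks $(x,y,s)$, write

$$J^T\Gamma J=U^T+G+U,$$

where $G$ is block diagonal and $U$ is strictly block upper triangular. The matrix $G$ is positive definite, since its blocks are at least $\gamma_3I$, $\gamma_3I$, and $\gamma_2I$.

For $Q=P^{r+1}+O(t_r)$, the update (3.7d) and Taylor's formula give

$$\begin{aligned}\nabla\mathcal L^r(Q)&=\nabla_P\ell(Q,D^{r+1})+t_r^{-1}J(Q)^T\Gamma\big(h(Q)-h(P^{r+1})\big)\\&=\nabla_P\ell(P^{r+1},D^{r+1})+(J^T\Gamma J)(P^{r+1})\,\frac{Q-P^{r+1}}{t_r}+O(t_r).\end{aligned}$$

At the two points in (3.8), the last quotient equals $-(0,v_y^r,v_s^r)$ and $-(0,0,v_s^r)$, respectively. Define

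$$F(P,D)=(\nabla_x\ell,\nabla_y\ell,0)=\nabla f(P)+J(P)^TD-(0,0,\lambda).$$

Then (3.8) becomes

$$F(P^{r+1},D^{r+1})=U(P^{r+1})\,v^r+O(t_r). \tag{4.16}$$

The next lemma averages this identity with respect to the elapsed time $\theta_r=\sum_{j<r}t_j$.

**Lemma IV.6:** Suppose that Assumptions IV.1 and IV.5 hold, and let $P^{r_k}\to P^*$ with $r_k\to\infty$. Fix $\tau>0$ and set $W_k=\{r:1\le r\le r_k,\ \theta_{r_k}-\theta_r\le\tau\}$. If

$$\omega_k:=\max_{r\in W_k}f(P^r)-f(P^{r_k})\to0,$$

then $P^*$ is stationary.

*Proof:* Since $\theta_{r_k}\to\infty$, we have $\min W_k\to\infty$. Hence

$$\epsilon_k:=\frac1k+\omega_k+\|P^{r_k}-P^*\|+\max_{r\in W_k}\|h(P^r)\|\to0.$$

For large $k$, let $m_k<r_k$ be the largest index with $\tau_k:=\theta_{r_k}-\theta_{m_k}\ge\sqrt{\epsilon_k}$. Then $m_k\to\infty$ and $\tau_k\le\sqrt{\epsilon_k}+t_{m_k}\to0$. In particular, $m_k\in W_k$ eventually. Also, $\epsilon_k/\tau_k\to0$.

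Average over $m_k\le r<r_k$ with weights $t_r/\tau_k$. The averages of $D^{r+1}$ and $v^r$ are bounded, so along a subsequence they converge to some $D=(\mu,\lambda,\nu)$ and $v$. By (4.15), the points $P^{m_k},\dots,P^{r_k}$ tend uniformly to $P^*$. As $F$ is affine in $D$, (4.16) gives

$$F(P^*,D)=Uv, \tag{4.17}$$

where all matrices are now evaluated at $P^*$. By (3.10), $\lambda\ge0$, and $\lambda_j=0$ whenever $s_j^*>0$.

The average of $v^r$ is $(P^{r_k}-P^{m_k})/\tau_k$. Therefore, for every polynomial $g$,

$$\frac{g(P^{r_k})-g(P^{m_k})}{\tau_k}\to\nabla g(P^*)^Tv.$$

We use three choices of $g$.

- For a component of $h$, the numerator has absolute value at most $2\epsilon_k$. Hence $Jv=0$.
- For $g=f$, the numerator is at least $-\epsilon_k$. Hence $\nabla f(P^*)^Tv\ge0$.
- For $g=s_j$ with $s_j^*=0$, the numerator is at most $\epsilon_k$, so $(v_s)_j\le0$. Hence $\lambda^Tv_s\le0$.

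These facts give $v^TF(P^*,D)\ge0$, so $v^TUv\ge0$ by (4.17). Consequently,

$$0=v^TJ^T\Gamma Jv=v^TGv+2v^TUv\ge v^TGv.$$

Thus $v=0$, and (4.17) completes the conditions (2.5). ■

**Theorem IV.7:** If Assumptions IV.1 and IV.5 hold, then $f(P^r)$ converges and every accumulation point of $\{P^r\}$ is stationary for (2.3). If, in addition, (2.3) has finitely many stationary points, then $\{P^r\}$ converges to one of them.

*Proof:* Substitute $s_j=\sigma_j^2$ in $\ell$ to obtain a polynomial in $(x,y,\sigma,D)$. Each stationary point $P$, with its multiplier, gives a critical point of this polynomial with value $f(P)$. By Sard's theorem, the values of $f$ at stationary points contain no open interval.

Suppose that $f(P^r)$ does not converge. Take any $b$ strictly between its lower and upper limits, and any $b'$ strictly between the lower limit and $b$. Choose $p_k\to\infty$ with $f(P^{p_k})<b'$, and let $r_k$ be the first later index with $f(P^{r_k})\ge b$.

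By (4.15), $|f(P^{r+1})-f(P^r)|\le Ct_r$ for some $C>0$. Thus $f(P^{r_k})\to b$ and $\theta_{r_k}-\theta_{p_k}>\tau:=(b-b')/C$. For this $\tau$, we have $W_k\subset(p_k,r_k]$, so $\omega_k=0$. Lemma IV.6, applied to a convergent subsequence, produces a stationary point of value $b$. Since $b$ ranges over an open interval, this is a contradiction.

Hence $f(P^r)$ converges, and Lemma IV.6 applies to every convergent subsequence with $\tau=1$. Finally, a bounded sequence with vanishing steps and finitely many accumulation points converges. ■

## V. Analytical Examples

This section shows that stationarity cannot be added to the conclusion of Theorem IV.3.

### A. Counterexample in One Variable

Take $n=1$, $A_0=a>0$, and $\mathcal E=\mathcal I=\emptyset$, so that (2.2) minimizes $ax^2$. Stationarity in (2.3) requires

$$ay+\nu=0,\qquad ax-\nu=0,\qquad x=y.$$

The only stationary point is therefore $x=y=0$.

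**Theorem V.1:** For this instance, let the penalties satisfy (1.1). Then Assumption IV.1 holds for every initial guess, and the following statements are true.

1. If $\sum_ra/\rho_3^r\le1/4$, $y^0>0$, and $|\nu^0|\le ay^0$, then $y^r\ge y^0/2$ for all $r$. In particular, the limit is not stationary.
2. If $a\ne\rho_3^r$ for all $r$, then the limit is nonstationary for every $(y^0,\nu^0)$ outside one line in $\mathbb R^2$.

*Proof:* The conditions (3.8) read

$$ay^r+\nu^r+\rho_3^r(x^{r+1}-y^r)=0,\qquad ax^{r+1}-\nu^r-\rho_3^r(x^{r+1}-y^{r+1})=0.$$

The second equation and (3.7d) give $\nu^{r+1}=ax^{r+1}$. With $\eta_r=a/\rho_3^r$ and $z^r=\nu^r/a$, we obtain

$$\begin{bmatrix}y^{r+1}\\z^{r+1}\end{bmatrix}=\begin{bmatrix}(1-\eta_r)^2&\eta_r^2\\1-\eta_r&-\eta_r\end{bmatrix}\begin{bmatrix}y^r\\z^r\end{bmatrix},\qquad x^{r+1}=z^{r+1}. \tag{5.18}$$

Let $M_r=\max(|y^r|,|z^r|)$. Whenever $\eta_r\le1$, (5.18) implies

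$$M_{r+1}\le M_r,\qquad|y^{r+1}-y^r|\le2\eta_rM_r. \tag{5.19}$$

Since $\eta_r\to0$, the first inequality proves Assumption IV.1. The iterates converge by Theorem IV.3.

In case 1, $M_0=y^0$ and (5.19) holds for all $r$. Hence

$$|y^r-y^0|\le2y^0\sum_k\eta_k\le y^0/2.$$

In case 2, the limit $y^*$ is a linear function of $(y^0,z^0)$, so it suffices to show that this function is nonzero. Choose $N$ with $\sum_{r\ge N}\eta_r\le1/4$. The matrix in (5.18) has determinant $-\eta_r(1-\eta_r)\ne0$, so some initial guess leads to $(y^N,z^N)=(1,0)$. Case 1, started at iteration $N$, gives $y^*\ge1/2$ for that guess. ■

For a concrete instance, take $a=1$, $(y^0,\nu^0)=(1,0)$, and $\rho_i^r=8\cdot2^r$. This is the geometric rule of [1], and the two sums in (1.1) equal $1/2$ and $1/4$. The limit satisfies $x^*=y^*\ge1/2$, which contradicts [1, Theorem IV.4]. The multipliers and objective values converge in this run, so assuming their convergence would not save the statement.

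By contrast, take $a=1$ and $\rho_i^r=r+1$. Then (5.19) still bounds the primal and dual iterates, and Theorem IV.7 gives convergence to the minimizer from every initial guess.

### B. Counterexample With Equality and Inequality Constraints

The failure does not depend on empty index sets. Consider

$$\min_{x\in\mathbb R^2}\ x_1^2\quad\text{s.t.}\quad x_2^2=1,\quad x_2^2\le2,$$

with $y^0=(1,1)$, $s^0=1$, $D^0=0$, and $\rho_i^r=8\cdot2^r$. The augmented Lagrangian separates into a function of $(x_1,y_1)$ and a function of $(x_2,y_2,s)$. While $\mu=\lambda=\nu_2=0$, the latter is a sum of squares that vanishes at $(1,1,1)$. By induction, these three variables stay at $1$ and these multipliers stay at zero.

The first coordinate follows (5.18) with $a=1$. All hypotheses of [1] hold, and $x_1^*=y_1^*\ge1/2$, whereas stationarity requires $x_1^*=y_1^*=0$.

## VI. Conclusion

This article examined the main convergence theorem of [1]. Its hypotheses imply convergence to a feasible point, and one estimate for the first subproblem proves this. They do not imply stationarity, because the steps may be too short in total to reach any stationary point. Stationarity of the limit follows if the residual condition (4.14) is added. Alternatively, when the primal and dual iterates are bounded and the penalties satisfy Assumption IV.5, every accumulation point is stationary. As in [1], boundedness of the multipliers remains an assumption in all the general results.
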